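# Recoverability of FieldFormer without Covering Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** FieldFormer reconstructs a physical field from a few noisy entries by fitting a Tucker model with an attention-generated sparse core. Its recoverability theorem, due to Chen et al., was proved with nets of the parameter space and a union bound. This paper gives a shorter proof. The norm constraints confine the model to one Euclidean ball, so it suffices to control the center by a sampling inequality and everything else by the Cauchy–Schwarz inequality. For the activations recommended for FieldFormer, this gives the published bound with the covering number replaced by 4. It also allows the support of the core to be learned from the data, which the original proof does not. A short averaging argument handles the other activations to which the original proof applies. An example shows that the published constants fail if nothing beyond Lipschitz continuity is assumed.

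*Index Terms:* tensor completion, Tucker model, recoverability, sampling without replacement.

## I. Introduction

Radio maps and ocean sound speed fields are measured at few locations, and the remaining values must be inferred from a model. FieldFormer [1] uses the tensor attention prior (TAP) for this purpose. TAP is a Tucker product followed by an entrywise activation, with a core computed from the observations.

The main theorem of [1] bounds the reconstruction error by the sum of a noise term, a representation term and a generalization term. The work lies in the last of these. The existing proof covers four parameter balls by nets, propagates the approximation errors through the model, and takes a union bound over the product net. This raises a question: *does a bound of this size require counting the parameters at all?*

**Contributions.** For the activations of practical interest, it does not. We compare every model output with a single constant tensor. The resulting proof takes a few lines and gives a smaller bound, which involves neither the dimensions nor the sparsity of the core (Lemma 2). It applies to every Lipschitz activation. Its constant is at most the published one for Tanh and ReLU, and for Sigmoid when the norm bounds satisfy $\alpha\beta^3\ge 2/3$.

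To retain the full scope of [1], we also derive the published constants under exactly the assumptions used there, again without a net (Lemma 3). Either lemma completes the proof on its own. The only result we quote is Serfling's inequality, which [1] also uses.

**Notations:** Calligraphic letters denote tensors and bold letters denote matrices. The symbols $*$, $\times_l$ and $\|\cdot\|_{\mathrm F}$ denote the entrywise product, the mode-$l$ product and the Frobenius norm. A single index $i$ runs over the entries of a tensor. Logarithms are natural, and $0<\delta<1$.

## II. Problem Statement and Prior Art

### A. Problem Setup

The field $\mathcal X_\natural$ and the noise $\mathcal N$ are fixed tensors in $\mathbb R^{I_1\times I_2\times I_3}$, with $n=I_1I_2I_3$ entries. Put
$$\tilde{\mathcal Y}=\mathcal X_\natural+\mathcal N,\qquad \nu=\max_i|\mathcal X_\natural(i)|,\qquad v=\max_i|\mathcal N(i)|.$$
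The observed set $\Omega$ consists of $m\ge1$ indices drawn uniformly without replacement, and $\mathcal O$ is its indicator tensor. FieldFormer solves
$$\min\ \|\mathcal O*(\tilde{\mathcal Y}-\mathcal X)\|_{\mathrm F}^2\quad\text{over}\quad \mathcal X=\varsigma(\mathcal S\times_1\mathbf V_1\times_2\mathbf V_2\times_3\mathbf V_3).\tag{1}$$
Here $\mathbf V_l\in\mathbb R^{I_l\times N_l}$, and the activation $\varsigma$ is $T$-Lipschitz with $T>0$. The core $\mathcal S\in\mathbb R^{N_1\times N_2\times N_3}$ is a rearranged SparseMax attention map between cubes of the observed tensor. Our upper bounds do not use this construction, so they also hold for the multi-head model of [1].

### B. Prior Art and Challenges Ahead

**Net-based analysis:** Wang and Xu [2] analyzed matrix factorization by reducing the recovery error to the gap between the sampled and full losses, and then bounding that gap with a net. This scheme was carried over to radio maps in [3] and to TAP in [1]. Nets of norm-bounded factors remain in use in this area [4]. We keep the reduction of [2] and replace the net. We are not aware of another proof of the theorem of [1].

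**Norm-based and averaging arguments:** It is classical in learning theory that a norm bound can replace a parameter count, with Cauchy–Schwarz controlling the supremum over a ball [5]. Lemma 2 applies this idea to the sampling weights. Lemma 3 combines averaging over parameters, as in McAllester [6], with the shrunken copy of a convex set used by Blum and Kalai [7].

**Implicit assumptions:** Besides uniform sampling, the proof in [1] uses two assumptions that its theorem does not state.

- Appendix F of [1] bounds every output entry by $\alpha\beta^3$, where $\alpha$ and $\beta$ bound the norms of the core and the factors. This does not follow from Lipschitz continuity, and Sec. V-A shows that it cannot simply be dropped.
- Appendix E of [1] covers the cores as one ball of dimension $\|\mathcal S\|_0$. This fixes their support before $\Omega$ is drawn, whereas attention selects the support afterwards.

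## III. Proposed Approach

### A. Preliminaries

Define the sampling weights and the constant
$$w_i=\frac{\mathcal O(i)}m-\frac1n,\qquad \omega=\frac1m+\frac1{mn}-\frac1n .$$
Then $\sum_iw_if_i$ is the sample mean of $f$ minus its full mean.

**Serfling's inequality** ([8]; see also [9, Prop. 2.2]): If $f_1,\dots,f_n\in[0,b]$ do not depend on $\Omega$, then with probability at least $1-\delta$,
$$\Big|\sum_iw_if_i\Big|\le b\sqrt{\frac\omega2\log\frac2\delta}.\tag{2}$$

### B. Proposed Comparison with a Constant Tensor

The constant $\omega$ also bounds the length of the weight vector. For every $\Omega$,
$$\sum_iw_i^2=\frac1m-\frac2n+\frac1n\le\omega.\tag{3}$$
Hence changing $f$ by a vector of Euclidean length $\rho$ changes $\sum_iw_if_i$ by at most $\rho\sqrt\omega$. This is the same order as the deviation that (2) allows for a single $f$.

The norm constraints of TAP bound the Euclidean distance of each output from the constant tensor $\varsigma(0)$. We therefore apply (2) to that tensor only, and use (3) for all outputs at once.

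## IV. Recoverability Analysis

*Definition 1 (Solution Set):* Fix $\alpha,\beta>0$. The set $\mathbb X_{\rm TAP}$ consists of the feasible tensors of (1) that have a representation with $\|\mathcal S\|_{\mathrm F}\le\alpha$ and $\|\mathbf V_l\|_{\mathrm F}\le\beta$ for $l=1,2,3$. It may depend on $\Omega$.

*Definition 2 (Generalization Error):* Let
$$\mathrm{loss}_1(\mathcal X)=\frac1m\|\mathcal O*(\tilde{\mathcal Y}-\mathcal X)\|_{\mathrm F}^2,\qquad \mathrm{loss}_2(\mathcal X)=\frac1n\|\tilde{\mathcal Y}-\mathcal X\|_{\mathrm F}^2 .$$
Put $\mathrm{Gap}(\mathcal X)=\sqrt{\mathrm{loss}_1(\mathcal X)}-\sqrt{\mathrm{loss}_2(\mathcal X)}$ and $\mathrm{Gap}^*(\Omega)=\sup_{\mathcal X\in\mathbb X_{\rm TAP}}|\mathrm{Gap}(\mathcal X)|$.

Since $|\sqrt x-\sqrt y|^2\le|x-y|$ for $x,y\ge0$,
$$|\mathrm{Gap}(\mathcal X)|^2\le|\Delta(\mathcal X)|,\qquad\text{where }\ \Delta(\mathcal X)=\sum_iw_i\big(\tilde{\mathcal Y}(i)-\mathcal X(i)\big)^2.\tag{4}$$

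Let $s$ be the number of nonzero core entries allowed, and write
$$R=\alpha\beta^3,\qquad L=\beta^3+3\alpha\beta^2,\qquad p=\sum_{l=1}^3N_lI_l .$$
The constants of [1, Lemmas 2 and 3] are
$$\xi=(\nu+v+R)^2,\qquad \mathsf N_\varepsilon=\Big(\frac{3TL\alpha}{\varepsilon}\Big)^{s}\Big(\frac{3TL\beta}{\varepsilon}\Big)^{p}.$$
We take $0<\varepsilon\le TL\min(\alpha,\beta)$, which includes the whole range of the ball-covering estimate quoted in [1]. Remark 1 treats larger $\varepsilon$. In this range $\mathsf N_\varepsilon\ge3^p\ge27$. Finally, let
$$\tau=\sup_{t\ne0}\frac{|\varsigma(t)-\varsigma(0)|}{|t|}\le T .$$

*Lemma 1:* If $\|\mathcal S\|_{\mathrm F}\le\alpha$ and $\|\mathbf V_l\|_{\mathrm F}\le\beta$ for each $l$, then $\mathcal G=\mathcal S\times_1\mathbf V_1\times_2\mathbf V_2\times_3\mathbf V_3$ satisfies $\|\mathcal G\|_{\mathrm F}\le R$. Moreover, $\varsigma(\mathcal G)$ lies within Frobenius distance $\tau R$ of the constant tensor $\varsigma(0)$.

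*Proof:* See Appendix A. ∎

*Lemma 2:* Let $\xi_0=(\nu+v+|\varsigma(0)|+\tau R)^2$. For any Lipschitz activation and any choice of cores, with probability at least $1-\delta$,
$$\mathrm{Gap}^*(\Omega)\le\Big(\frac{\xi_0^2\,\omega}{2}\log\frac8\delta\Big)^{1/4}.\tag{5}$$

*Proof:* See Appendix B. ∎

Lemma 2 is the main step. To compare it with [1], consider two alternative conditions.

- **(C1)** $|\varsigma(0)|+\tau R\le R$. Nothing is assumed about the supports of the cores.
- **(C2)** $|\varsigma(t)|\le R$ whenever $|t|\le R$, and the cores in Definition 1 vanish outside a set of $s$ positions that does not depend on $\Omega$.

Condition (C1) holds whenever $|\varsigma(t)|\le|t|$ for all $t$, regardless of $T$. These are exactly the activations for which the entry bound of [1] is valid for all $\alpha$ and $\beta$, and they include Tanh and ReLU. For Sigmoid, $\varsigma(0)=1/2$ and $\tau=1/4$, so (C1) holds when $R\ge2/3$.

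Condition (C2) consists of the two implicit assumptions of [1]. It is needed only for activations outside (C1), such as $\tanh(100t)$.

*Lemma 3:* Under (C2), with probability at least $1-\delta$,
$$\mathrm{Gap}^*(\Omega)\le\frac{2\varepsilon}{\sqrt m}+\Big(\frac{\xi^2\omega}{2}\log\frac{2\mathsf N_\varepsilon}\delta\Big)^{1/4}.\tag{6}$$

*Proof:* See Appendix C. ∎

*Theorem 1 (Recoverability):* Let $\mathcal X^*\in\mathbb X_{\rm TAP}$ be any optimal solution of (1). Let $\tilde{\mathcal X}$ be any member of $\mathbb X_{\rm TAP}$, for instance a best approximation of $\mathcal X_\natural$. Then
$$\frac{\|\mathcal X^*-\mathcal X_\natural\|_{\mathrm F}}{\sqrt n}\le\mathrm{Gap}^*(\Omega)+\frac{\|\mathcal N\|_{\mathrm F}}{\sqrt n}+\frac{\|\mathcal O*\mathcal N\|_{\mathrm F}}{\sqrt m}+\frac{\|\tilde{\mathcal X}-\mathcal X_\natural\|_{\mathrm F}}{\sqrt m}.\tag{7}$$
For every $T$-Lipschitz activation, $\mathrm{Gap}^*(\Omega)$ satisfies (5) with probability at least $1-\delta$. Under either (C1) or (C2), it satisfies (6) with probability at least $1-\delta$.

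*Proof:* See Appendix D. ∎

Inequalities (6) and (7) are the conclusion of [1, Theorem 1], with the same constants. Under (C1), the term $2\varepsilon/\sqrt m$ can be deleted and $\mathsf N_\varepsilon$ can be replaced by 4.

*Remark 1 (Larger $\varepsilon$):* Under either condition, (6) also holds for $\varepsilon>TL\min(\alpha,\beta)$, provided that $\mathsf N_\varepsilon\ge1$, as any bound on a covering number must be. Indeed, $\varepsilon>TR$ in this case, so by Lemma 1 every output is within $\varepsilon$ of the constant tensor $\varsigma(0)$. The squared residuals of that tensor lie in $[0,\xi]$. Apply (2) and (4) to it, and then inequality (8) of Appendix C.

*Remark 2 (Scope):* Suppose that (C1) fails and the support is learned. Then (5) still holds, but we do not claim (6), and the proof in [1] does not establish it either. If the entry bound in (C2) holds and the support is one of $q$ sets of size $s$ fixed in advance, applying Lemma 3 to each set at level $\delta/q$ gives (6) with $q\mathsf N_\varepsilon$ in place of $\mathsf N_\varepsilon$.

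## V. Discussions

### A. Necessity of a Condition on the Activation

Take $(I_1,I_2,I_3)=(2,1,1)$ and one cube covering the whole tensor. The core is then the scalar 1, so $s=1$ and $p=4$. Let
$$\alpha=\beta=1,\qquad \varsigma(t)=100t,\qquad \mathcal X_\natural=(1,1),\qquad \mathcal N=0,\qquad m=1.$$
The set $\mathbb X_{\rm TAP}$ is the disk of radius 100, which contains $\mathcal X_\natural$. The tensor equal to $1$ at the observed entry and $-99$ at the other lies in this disk and is optimal for (1). Its normalized error and its absolute gap both equal $100/\sqrt2>70$.

With $\varepsilon=25$ and $\delta=1/2$, we have $\omega=1$, $\xi=4$ and $\mathsf N_\varepsilon=48^5$. The right side of (6) is
$$50+\big(8\log(4\cdot48^5)\big)^{1/4}<54 .$$
Thus (6), and the error estimate obtained by inserting it into (7), fail for every $\Omega$. Lipschitz continuity alone cannot give the published constants.

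### B. Impact of Sparsity and of the Sampling Pattern

Under (C1), the dependence of (6) on $s$ comes only from the method of proof, since the smaller bound (5) does not contain $s$.

The published error estimate is in fact weaker than a bound by the diameter of the model. Suppose that $\tau\le1$ and $p\ge30$; the TAP sound speed experiment of [1] has $p=4860$. Then $\log(2\mathsf N_\varepsilon/\delta)\ge32$, and $\omega=(n-m+1)/(mn)\ge n^{-2}$. The right side of (6) is therefore at least $2R/\sqrt n$. On the other hand, Lemma 1 gives, for any $\mathcal X,\tilde{\mathcal X}\in\mathbb X_{\rm TAP}$,
$$\frac{\|\mathcal X-\mathcal X_\natural\|_{\mathrm F}}{\sqrt n}\le\frac{2R}{\sqrt n}+\frac{\|\tilde{\mathcal X}-\mathcal X_\natural\|_{\mathrm F}}{\sqrt m}.$$
So the estimate obtained by inserting (6) into (7) holds for every sampling pattern and every member of $\mathbb X_{\rm TAP}$, optimal or not. The bound (5) has the same limitation up to a factor of two, because its right side is at least $\tau R/\sqrt n$.

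## VI. Conclusion and Future Directions

The recoverability theorem of FieldFormer follows, for its recommended activations, from one application each of Serfling's inequality and Cauchy–Schwarz. The argument permits learned supports and removes the parameter count. Averaging over the parameters recovers the remaining cases of the original proof. A guarantee that explains the benefit of attention will have to use more of the model than the Frobenius norms of its core and factors.

## References

[1] P. Chen, S. Li, L. Cheng, X. Fu, Y.-C. Wu, and S. Theodoridis, "FieldFormer: Self-supervised reconstruction of physical fields via tensor attention prior," arXiv:2506.11629, 2025.

[2] Y.-X. Wang and H. Xu, "Stability of matrix factorization for collaborative filtering," in *Proc. ICML*, 2012.

[3] S. Shrestha, X. Fu, and M. Hong, "Deep spectrum cartography: Completing radio map tensors using learned neural models," *IEEE Trans. Signal Process.*, vol. 70, pp. 1170–1184, 2022.

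[4] L. Xu, R. Shrestha, and X. Fu, "Completing radio map tensors via factor diffusion posterior sampling," arXiv:2610.15980, 2026.

[5] P. L. Bartlett and S. Mendelson, "Rademacher and Gaussian complexities: Risk bounds and structural results," *J. Mach. Learn. Res.*, vol. 3, pp. 463–482, 2002.

[6] D. A. McAllester, "Some PAC-Bayesian theorems," *Machine Learning*, vol. 37, pp. 355–363, 1999.

[7] A. Blum and A. Kalai, "Universal portfolios with and without transaction costs," *Machine Learning*, vol. 35, pp. 193–205, 1999.

[8] R. J. Serfling, "Probability inequalities for the sum in sampling without replacement," *Ann. Statist.*, vol. 2, no. 1, pp. 39–48, 1974.

[9] R. Bardenet and O.-A. Maillard, "Concentration inequalities for sampling without replacement," *Bernoulli*, vol. 21, no. 3, pp. 1361–1385, 2015.

## Appendix

### A. Proof of Lemma 1

After unfolding, each mode product is a matrix product. Three applications of $\|\mathbf{AB}\|_{\mathrm F}\le\|\mathbf A\|_{\mathrm F}\|\mathbf B\|_{\mathrm F}$ give $\|\mathcal G\|_{\mathrm F}\le\alpha\beta^3$. For the second claim, apply $|\varsigma(t)-\varsigma(0)|\le\tau|t|$ to each entry. ∎

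### B. Proof of Lemma 2

Put
$$a=\nu+v+|\varsigma(0)|,\qquad r=\tau R,\qquad \lambda=\sqrt{\tfrac12\log(8/\delta)}\ge1 .$$
For $\mathcal X\in\mathbb X_{\rm TAP}$, let $z_i=\tilde{\mathcal Y}(i)-\varsigma(0)$ and $d_i=\mathcal X(i)-\varsigma(0)$. Then $|z_i|\le a$, and $\|d\|_2\le r$ by Lemma 1. Expanding the square in (4) gives
$$\Delta(\mathcal X)=\sum_iw_iz_i^2+\sum_iw_id_i(d_i-2z_i).$$
The first sum does not involve $\mathcal X$. By (2), its absolute value is at most $\lambda\sqrt\omega\,a^2$ with probability at least $1-\delta$. By Cauchy–Schwarz and (3), the absolute value of the second sum is always at most $\sqrt\omega\,r(r+2a)$. On this one event, every $\mathcal X\in\mathbb X_{\rm TAP}$ therefore satisfies
$$|\Delta(\mathcal X)|\le\lambda\sqrt\omega\,(a^2+2ar+r^2)=\lambda\sqrt\omega\,\xi_0 .$$
Now (4) gives (5). ∎

### C. Proof of Lemma 3

Let $B_0$ be the ball of radius $\alpha$ in the $s$-dimensional space of cores on the fixed support. Let $B_1,B_2,B_3$ be the balls of radius $\beta$ for the factors. Equip $\Theta=\prod_{k=0}^3B_k$ with normalized volume $\mu$. For $\theta\in\Theta$, write $\mathcal G_\theta$ for the Tucker product and $\mathcal X_\theta=\varsigma(\mathcal G_\theta)$. Every member of $\mathbb X_{\rm TAP}$ has this form.

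Call $\theta$ *bad* if $|\Delta(\mathcal X_\theta)|>\xi\sqrt{(\omega/2)\log(2\mathsf N_\varepsilon/\delta)}$. By Lemma 1 and (C2), all squared residuals lie in $[0,\xi]$. By (2), each $\theta$ is then bad with probability at most $\delta/\mathsf N_\varepsilon$, so $\mathbb E\,\mu(\text{bad})\le\delta/\mathsf N_\varepsilon$. Markov's inequality gives $\mu(\text{bad})<1/\mathsf N_\varepsilon$ with probability at least $1-\delta$. Assume this event.

Set $\eta_0=\varepsilon/(3TL\alpha)$ and $\eta_1=\eta_2=\eta_3=\varepsilon/(3TL\beta)$, all of which lie in $(0,1)$. For any $\theta\in\Theta$, the set
$$\prod_{k=0}^3\big((1-\eta_k)\theta_k+\eta_kB_k\big)$$
lies in $\Theta$ by convexity and has measure $\eta_0^s\eta_1^p=1/\mathsf N_\varepsilon$. It therefore contains a point $\theta'$ that is not bad.

By multilinearity, $\mathcal G_{\theta'}$ is a convex combination of Tucker products over $\Theta$, in which $\mathcal G_\theta$ has weight $\prod_k(1-\eta_k)\ge1-\sum_k\eta_k$. Each of these products has norm at most $R$, so
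$$\|\mathcal X_{\theta'}-\mathcal X_\theta\|_{\mathrm F}\le2TR\sum_k\eta_k=\tfrac23\,\varepsilon .$$
Finally, the triangle inequality and $m\le n$ give, for any two tensors,
$$|\mathrm{Gap}(\mathcal X)|\le|\mathrm{Gap}(\mathcal X')|+\frac2{\sqrt m}\|\mathcal X-\mathcal X'\|_{\mathrm F}.\tag{8}$$
Apply (8) to $\mathcal X_\theta$ and $\mathcal X_{\theta'}$, and bound $|\mathrm{Gap}(\mathcal X_{\theta'})|$ by (4). This gives (6). ∎

### D. Proof of Theorem 1

We follow the reduction in [2]. The triangle inequality, the definition of $\mathrm{Gap}^*(\Omega)$ and the optimality of $\mathcal X^*$ give
$$\frac{\|\mathcal X^*-\mathcal X_\natural\|_{\mathrm F}-\|\mathcal N\|_{\mathrm F}}{\sqrt n}\le\sqrt{\mathrm{loss}_2(\mathcal X^*)}\le\mathrm{Gap}^*(\Omega)+\sqrt{\mathrm{loss}_1(\tilde{\mathcal X})}.$$
The last square root is at most $\big(\|\mathcal O*\mathcal N\|_{\mathrm F}+\|\tilde{\mathcal X}-\mathcal X_\natural\|_{\mathrm F}\big)/\sqrt m$, which proves (7).

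The bound (5) is Lemma 2. Under (C1), we have $\xi_0\le\xi$ and $\mathsf N_\varepsilon\ge4$, so (5) implies (6). Under (C2), the bound (6) is Lemma 3. ∎
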